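# Time-uniform exactness of decentralised possibilistic inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralised possibilistic inference is known to recover the centralised posterior over one time step when the number $L$ of communication rounds tends to infinity. A sensor network, however, runs indefinitely with $L$ fixed. We show that the one-step result does not extend to this regime in general, even for strongly mixing dynamics. We then prove that it does extend to all detectable Lipschitz models with additive i.i.d. noise of finite variance whose support contains the origin: the expected error vanishes as $L\to\infty$, uniformly in time. No mixing, compactness or log-concavity is required, and the necessary and sufficient condition on the weight matrix is primitivity. The convergence is exponential for smooth models. Its rate is optimal when, in addition, the sensors jointly observe the state and their noise has a bounded density. The optimal rate is also obtained for a Bernoulli filter with false alarms.

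**Keywords:** possibility theory, decentralised fusion, non-linear filtering, target tracking

## 1. Introduction

A decentralised filter trades communication for accuracy, and the basic design question is how many rounds per time step keep it close to the centralised filter. Houssineau, Cai, Uney and Delande [1] proposed a possibilistic algorithm in which the prior and the Markov transition are shared between the nodes by exponentiation. Their main theorem gives necessary and sufficient conditions on the weights for one prediction and update to become exact as $L\to\infty$. The approach has since been applied to multi-target tracking [2]. The theorem gives no rate, and it does not address the accumulation of errors over time.

More is known for probabilistic filters. Consensus on posteriors is stable for linear models [3] and locally stable for non-linear ones [4], but stability does not imply closeness to the centralised posterior. For linear-Gaussian models, the steady-state covariance under consensus on measurements approaches the centralised one at the rate of the second eigenvalue of the weight matrix [5]. On finite state spaces, there are bounds over a finite horizon [6], and long-run bounds when the transition is a Dobrushin contraction [7]. Time-uniform bounds for distributed particle filters also rely on mixing-type conditions [8]. To our knowledge, no time-uniform approximation result is available for the possibilistic algorithm, and we will see that mixing cannot provide one.

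This article makes three contributions.

1. For arbitrary models, the convergence in [1] is made quantitative at every time step, without doubly stochastic weights. An example shows that it need not be uniform in time.
2. For detectable non-linear models on $\mathbb R^d$, asymptotic exactness is shown to hold *uniformly in time*, with exponential and optimal rates under further assumptions (Theorem 1). The dynamics may be unstable and the posterior multimodal.
3. A time-uniform bound, linear in the consensus error, is proved for the possibilistic Bernoulli filter (Theorem 2).

Several ideas come from elsewhere. The weights are propagated as in push-sum [9]. The representation by a switching Markov chain has a counterpart for weakly coupled Hamilton–Jacobi equations [10]. Our localisation estimates use Widman's hole-filling argument [11] and are related to stability and turnpike results in optimal estimation [12, 13]. Intervals of small noise, and non-degeneracy created by randomness, are used to study minimisers of random Lagrangian systems [14, 15]; the latter idea also underlies isolation lemmas [16]. The argument for the Bernoulli filter resembles the barriers of Viterbi decoding [17].

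Section 2 recalls the algorithm and Section 3 gives bounds that hold for every model. The main theorem is in Section 4, the Bernoulli filter is treated in Section 5, and Section 6 concludes. Proofs are collected in Appendix A.

## 2. Review of decentralised possibilistic inference

A possibility function (p.f.) on a set $S$ is a non-negative function with supremum $1$. A *cost* $U:S\to[0,\infty]$ with finite infimum defines the p.f. $[U]=\exp(\inf U-U)$. We compare p.f.s through $\|f-f'\|=\sup_x|f(x)-f'(x)|$. This is the largest difference between the credibilities they give to an event, and so is the analogue of total variation.

### 2.1. Centralised recursion

Let $f_0$ be a prior, $g_k$ the Markov transition at time $k$, and $h_k^{(i)}$ the likelihood of the observation at node $i\in\{1,\dots,n\}$, scaled to be at most $1$. Set

$$V_0=-\log f_0,\quad c_k(x',x)=-\log g_k(x\,|\,x'),\quad \ell_k^i=-\log h_k^{(i)},\quad \ell_k=\sum_i\ell_k^i .$$

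The centralised posterior is $f_k=[V_k]$, where

$$V_k=T_kV_{k-1}+\ell_k,\qquad T_kU(x)=\inf_{x'}\{U(x')+c_k(x',x)\}.$$

We assume that $\inf V_k<\infty$, so that $f_k$ is defined, and use the convention $0\cdot\infty=0$.

### 2.2. Decentralised recursion

Let $\Gamma$ be an irreducible right-stochastic matrix, with $\Gamma_{ij}$ the share of its information that node $i$ passes to node $j$ in one round. The network may be directed. Write $W=\Gamma^L$.

Given a positive probability vector $\omega_0$, node $i$ starts from $f_0^{(i)}=f_0^{\omega_{0,i}}$. Prediction, update and $L$ rounds of fusion give

$$f_k^{(j)}(x)\propto\prod_i\Big[h_k^{(i)}(x)\sup_{x'}g_k(x\,|\,x')^{\omega_{k-1,i}}f_{k-1}^{(i)}(x')\Big]^{W_{ij}},\qquad \omega_k=\omega_{k-1}W. \tag{1}$$

The scalar $\omega_{k,j}$ is the share held by node $j$ and is exchanged along with the p.f.s. The error at time $k$ is

$$D_k=\max_j\big\|(f_k^{(j)})^{1/\omega_{k,j}}-f_k\big\|.$$

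If $\Gamma$ is doubly stochastic and $\omega_0$ is uniform, then all shares stay equal to $1/n$ and (1) is the algorithm of [1].

Theorem 1 of [1] concerns $k=1$. It states that $f_1^{(j)}$ tends to $f_1^{1/n}$ for all models if and only if the prior and the transition receive the same exponents, these exponents sum to one, and $(\Gamma^L)_{ij}\to1/n$. The conditions on the exponents are built into (1).

## 3. Managing fusion errors with possibility theory

Put $\sigma_k(j,i)=W_{ij}/\omega_{k,j}$. Taking logarithms in (1) gives $(f_k^{(j)})^{1/\omega_{k,j}}=[U_k^j]$, where $U_0^j=V_0$ and

$$U_k^j=\sum_i\omega_{k-1,i}\,\sigma_k(j,i)\,T_kU_{k-1}^i+\sum_i\sigma_k(j,i)\,\ell_k^i. \tag{2}$$

The coefficients of the first sum add up to one. The centralised recursion is the case $\sigma\equiv1$.

We measure the consensus error by

$$\varepsilon_L=\max_{i,i',j}W_{ij}/W_{i'j}-1,$$

with $\varepsilon_L=\infty$ if $W$ has a zero entry. Since $\omega_{k,j}$ is an average of the $j$-th column of $W$, we have $|\sigma_k(j,i)-1|\le\varepsilon_L$. By the Perron–Frobenius theorem, $\varepsilon_L\to0$ if and only if $\Gamma$ is primitive. In that case $\varepsilon_L^{1/L}\to\lambda$, the second largest modulus of an eigenvalue of $\Gamma$.

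**Proposition 1.** *For every model and all observations, if $\varepsilon_L\le1/2$, then*

$$(1-\varepsilon_L)V_k\le U_k^j\le(1+\varepsilon_L)V_k\qquad\text{and}\qquad D_k\le\varepsilon_L(1+2\inf V_k).$$

This gives asymptotic exactness at each fixed time for every primitive $\Gamma$. The limit $1/n$ required in [1] is not needed, because each node uses its own share. However, $\inf V_k$ typically grows linearly in $k$, and the error can grow with it.

**Example 1.** Take two nodes, a uniform $\omega_0$, and a symmetric $\Gamma$ with second eigenvalue $\lambda\in(0,1)$. Let $S=\{0,1,2\}$ and $V_0=0$. Moves between $\{0\}$ and $\{1,2\}$ cost $K>0$, and all other moves are free, so the transition is bounded below by $e^{-K}$. Let $\ell_k^1=(\frac12,1,0)$ and $\ell_k^2=(\frac12,0,1)$. Then $\ell_k$ is constant and $f_k\equiv1$.

The second sum in (2) equals $(1,1\pm\lambda^L,1\mp\lambda^L)$. By symmetry, $u_k=U_k^j(0)-\min\{U_k^j(1),U_k^j(2)\}$ is the same at both nodes and satisfies $u_k=\min\{u_{k-1},K\}+\lambda^L$. Hence

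$$D_k\ge1-\exp(-\min\{k\lambda^L,K\}).$$

However large $L$ is, both nodes eventually assign credibility at most $e^{-K}$ to a fully credible state.

The bias in this example arises because each node chooses its own most credible past. To describe this in general, fix $k$ and $j$. Let $I_k=j,I_{k-1},\dots,I_0$ be the Markov chain, running backwards in time, that moves from $I_t$ to $I_{t-1}=i$ with probability $\omega_{t-1,i}\sigma_t(I_t,i)$. Write $\langle\cdot\rangle$ for expectation over this chain, with the observations held fixed.

A *policy* is a path $X=(X_0,\dots,X_k)$ in which $X_t$ is a function of $(I_t,\dots,I_k)$. Its cost is

$$\mathcal C(X)=\Big\langle V_0(X_0)+\sum_{t=1}^k\Big(c_t(X_{t-1},X_t)+\sum_i\sigma_t(I_t,i)\ell_t^i(X_t)\Big)\Big\rangle .$$

Conditioning on $I_{k-1}$ and using induction in (2) gives

$$U_k^j(x)=\inf\{\mathcal C(X):X_k=x\}. \tag{3}$$

The same formula holds for $V_k$ with $\sigma\equiv1$.

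For $U\in\{V_k,U_k^1,\dots,U_k^n\}$, $s<k$ and $\zeta\in S$, let $U^{s,\zeta}$ be the corresponding infimum under the extra constraint $X_s\equiv\zeta$. We call $U^{s,\zeta}-U$ the *pinning gap*. Let $A^{s,\zeta}(x)$ be the infimum of $\sum_{t=s+1}^k(c_t+\ell_t)$ over deterministic paths from $\zeta$ at time $s$ to $x$ at time $k$.

**Proposition 2.** *Suppose that $\varepsilon_L\le1/2$ and that, for some $s$, $\zeta$ and $\gamma\ge0$,*

$$U^{s,\zeta}\le U+\gamma\,(1+U-\inf U)\qquad\text{for all }U\in\{V_k,U_k^1,\dots,U_k^n\}.$$

*Then $D_k\le4\gamma+\varepsilon_L(1+2\inf A^{s,\zeta})$.*

A small pinning gap at time $s$ therefore removes the effect of all earlier fusion errors.

## 4. Uniformly exact decentralised inference

We call the algorithm *uniformly asymptotically exact* if

$$\lim_{L\to\infty}\ \sup_{k\ge1}\ \mathbb E D_k=0,$$

where $\mathbb E$ is the expectation over the observations.

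Let $S=\mathbb R^d$, and let the true states and the observations satisfy

$$\xi_t=F_t(\xi_{t-1})+w_t,\qquad y_t^i=H_t^i(\xi_t)+v_t^i .$$

The filter uses non-degenerate Gaussian p.f.s, with fixed covariances, for the prior and for the noise terms. After linear changes of coordinates, $V_0$ is a positive definite quadratic form centred at the prior mean, and

$$c_t(x',x)=|x-F_t(x')|^2,\qquad \ell_t^i(x)=|y_t^i-H_t^i(x)|^2 .$$

We write $H_t$, $y_t$ and $v_t$ for the quantities stacked over the sensors. For two paths $x$ and $x'$, put

$$q_t(x,x')=|x_t-x'_t-F_t(x_{t-1})+F_t(x'_{t-1})|^2+|H_t(x_t)-H_t(x'_t)|^2 .$$

The basic assumptions are as follows.

- **M1.** The maps $F_t$ and $H_t$ are Lipschitz, uniformly in $t$.
- **M2.** There is $\kappa>0$ such that, for all paths $x,x'$ and all $1\le s\le t$,
$$\sum_{r=s}^t|x_r-x'_r|^2\le\kappa\Big(|x_{s-1}-x'_{s-1}|^2+\sum_{r=s}^tq_r(x,x')\Big).$$
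- **M3.** The pairs $(w_t,v_t)$ are i.i.d., independent of $\xi_0$, and have the origin in their support. These pairs and $\xi_0$ have finite second moments.

Assumption M2 is a summed form of incremental detectability [18] and concerns only the network as a whole. It holds for every detectable linear time-invariant model, and whenever the $F_t$ are uniform contractions. In M3, the true noise need not be Gaussian, centred, or independent between sensors.

Two further assumptions give rates.

- **M4.** The maps $F_t$ and $H_t$ have Lipschitz derivatives, uniformly in $t$.
- **M5.** There is $c>0$ with $|H_t(x)-H_t(x')|\ge c|x-x'|$ for all $t,x,x'$, and $v_t$ has a uniformly bounded conditional density given $w_t$.

Assumption M5 implies M2 whatever the dynamics.

**Theorem 1.** *The algorithm (1) is uniformly asymptotically exact for all models satisfying M1–M3 if and only if $\Gamma$ is primitive. More precisely, the following bounds hold whenever $\varepsilon_L\le1/2$, with $\Psi$ and $C$ independent of $\Gamma$, $L$ and $\omega_0$.*

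*(i) Under M1–M3, $\sup_k\mathbb ED_k\le\Psi(\varepsilon_L)$, where $\Psi(\varepsilon)\to0$ as $\varepsilon\to0$.*

*(ii) Under M1–M4,*

$$\sup_k\mathbb ED_k\le C\varepsilon_L^{\alpha}\log(1/\varepsilon_L),\qquad \alpha=\frac1{1+K\log(1/p)},\qquad p=\mathbb P(|w_1|^2+|v_1|^2\le\eta),$$

*where $K,\eta>0$ depend only on the filter model and not on the law of the noise.*

*(iii) Under M1–M5, $\sup_k\mathbb ED_k\le C\varepsilon_L\log(1/\varepsilon_L)$.*

*Conversely, for every $n$ there is a model satisfying M1–M5 such that $D_k\ge\min\{1,\varepsilon_L\}/20$ for all $\Gamma$, $L$ and $k\ge1$.*

Parts (ii) and (iii) do not require the noise to be small. Since $\varepsilon_L^{1/L}\to\lambda$, they determine the communication budget.

**Corollary 1.** *Let $\Gamma$ be primitive with $\lambda>0$. Under M1–M4, a fixed number $L=O(\log(1/\delta))$ of rounds per time step ensures that $\mathbb ED_k\le\delta$ for all $k$. Under M1–M5, it suffices to take*

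$$L=(1+o(1))\,\frac{\log(1/\delta)}{\log(1/\lambda)}\qquad(\delta\to0),$$

*and the leading constant cannot be reduced.*

**Remark 1.** The upper bounds use the network only through $|\sigma_k-1|\le\varepsilon_L$. They remain valid when $W$ is replaced by a deterministic sequence of right-stochastic matrices and $\varepsilon_L$ by the supremum of their consensus errors.

## 5. The possibilistic Bernoulli filter

The Bernoulli filter [1, 19] has states $\emptyset$ and $\{x\}$, $x\in S$. From $\emptyset$, the transition gives possibility $\tau_{00}$ to $\emptyset$ and $\tau_{01}f_{\mathrm b}(x)$ to $\{x\}$. A target disappears with possibility $\tau_{10}$. The motion of a surviving target may be arbitrary.

Call a time *silent* if no sensor reports an observation. We assume the following, for some $K\ge1$ and $p>0$.

- **B1.** We have $\tau_{00}=1$, and $\tau_{10}$, $\tau_{01}\inf f_{\mathrm b}$ and $f_0(\emptyset)$ are positive.
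- **B2.** At all times, $\ell_t(\emptyset)\le K$. At silent times, $\ell_t(\emptyset)=0$ and $1/K\le\ell_t(\{x\})\le K$ for all $x$.
- **B3.** Each time is silent with conditional probability at least $p$, given the past.

Assumption B1 covers an uninformative birth model, and a Gaussian max-mixture birth model on a bounded region. Assumption B2 holds for the likelihood of [1], scaled to have supremum one, when the possibility of non-detection is a constant in $(0,1)$, the measurement density is bounded, and the false alarms are Poisson with intensity bounded below.

**Theorem 2.** *Under B1–B3, if $\varepsilon_L\le1/2$, then $\sup_k\mathbb ED_k\le C\varepsilon_L$, with $C$ independent of $\Gamma$, $L$ and $\omega_0$.*

## 6. Conclusion

For detectable non-linear models with random noise, and for the Bernoulli filter, a fixed number of communication rounds keeps decentralised possibilistic inference close to the centralised posterior at all times. Example 1 shows that some assumption on the model is unavoidable. The results concern the exact recursion, without pruning or merging, and the constants can be large because they involve waiting times for intervals of small noise. We leave open whether $\alpha=1$ holds without M5, and whether the logarithm in Theorem 1(iii) can be removed.

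## Appendix A. Theory

We write $\varepsilon=\varepsilon_L$. In the proofs of the upper bounds we assume that $0<\varepsilon\le1/2$, since $\varepsilon=0$ gives $D_k=0$.

### A.1. Results in Section 3

**Lemma 1.** *Let $A$ be a cost with $m=\inf A<\infty$. Suppose that $(1-\beta)A\le U-u\le(1+\beta)A+\gamma$ for constants $u\in\mathbb R$, $\gamma\ge0$ and $\beta\in[0,1/2]$. Then $\|[U]-[A]\|\le\beta(1+2m)+\gamma$.*

*Proof.* Both p.f.s vanish where $A=\infty$. Elsewhere, put $t=A(x)-m$ and $b=2\beta m+\gamma$. Since $\inf U-u$ lies between $(1-\beta)m$ and $(1+\beta)m+\gamma$,

$$\max\{0,(1-\beta)t-b\}\le U(x)-\inf U\le(1+\beta)t+b .$$

The function $r\mapsto e^{-r}$ is $1$-Lipschitz on $[0,\infty)$, so $e^{-(1+\beta)t}-b\le[U](x)\le e^{-(1-\beta)t}+b$. Finally, $|e^{-(1\pm\beta)t}-e^{-t}|\le\beta te^{-t/2}\le\beta$. ∎

*Proof of Proposition 1.* The operator $T_k$ is monotone. Since $c_k\ge0$,

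$$T_k((1+\varepsilon)V)\le(1+\varepsilon)T_kV,\qquad T_k((1-\varepsilon)V)\ge(1-\varepsilon)T_kV.$$

The first claim follows from (2) by induction. The second follows from Lemma 1. ∎

*Proof of Proposition 2.* Since $D_k\le1$, we may assume that $\gamma\le1/2$. As $U\le U^{s,\zeta}$, Lemma 1 with $A=U-\inf U$ gives $\|[U^{s,\zeta}]-[U]\|\le2\gamma$.

Under the constraint $X_s\equiv\zeta$, the parts of a policy before and after $s$ are optimised separately. For $U=U_k^j$, this gives

$$U^{s,\zeta}=\langle U_s^{I_s}(\zeta)\rangle+\tilde U_k^j .$$

Here $\tilde U$ solves (2), started at time $s$ from the cost that is $0$ at $\zeta$ and $\infty$ elsewhere. The first term does not depend on the endpoint, and it is finite by hypothesis. Proposition 1, applied from time $s$, gives

$$\|[U^{s,\zeta}]-[A^{s,\zeta}]\|\le\varepsilon(1+2\inf A^{s,\zeta}).$$

For $U=V_k$, the same decomposition gives $[U^{s,\zeta}]=[A^{s,\zeta}]$. The triangle inequality concludes. ∎

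### A.2. Results in Section 4

We assume M1 and M2. The letter $C$ denotes constants that depend only on the filter model and, from Lemma 4 onwards, on the laws of the noise and of $\xi_0$.

For a path $x$, put $\varphi_0(x)=V_0(x_0)$ and $\varphi_t(x)=c_t(x_{t-1},x_t)+\ell_t(x_t)$. Let $\nu_t=\varphi_t(\xi)$, so that $\nu_t=|w_t|^2+|v_t|^2$ for $t\ge1$.

Fix $k$, a cost $U\in\{V_k,U_k^1,\dots,U_k^n\}$ and an endpoint $x^*$. Put $\Delta=U(x^*)-\inf U$, and let $X$ be an optimal policy with $X_k=x^*$. It exists because $\mathcal C$ is continuous and coercive in the values of the policy on the finitely many histories of positive probability.

A *block* is an integer interval $[a,b]\subseteq[0,k]$. Its cost is $J(x)=\sum_{t=a+1}^b\varphi_t(x)$. A path is *admissible* if $x_a=\xi_a$ and $x_b=\xi_b$. Let $z$ minimise $J$ among admissible paths; it is chosen independently of $U$ and $x^*$.

The first lemma locates these minimisers near the true trajectory.

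**Lemma 2.** *There is $\theta\in(0,1)$, depending only on the filter model, such that*

$$\langle|X_t-\xi_t|^2\rangle\le C(\rho_t+\theta^{k-t}\Delta),\qquad |z_t-\xi_t|^2\le C\tilde\rho_t,$$

*where $\rho_t=\sum_{r=0}^k\theta^{|t-r|}\nu_r$ and $\tilde\rho_t=\sum_{r=a+1}^b\theta^{|t-r|}\nu_r$.*

*Proof.* Put $e_r=\langle|X_r-\xi_r|^2\rangle$ and $\mu_r=\nu_r+\Delta\mathbf 1_{r=k}$, both extended by zero outside $[0,k]$.

For $0\le s\le t\le k$, replace $X$ by $\xi$ on $[s,t]$. The result is a policy whose cost is at least $\mathcal C(X)-\Delta\mathbf 1_{t=k}$. Only the stages $s,\dots,t+1$ change. Using M1 and $1/2\le\sigma\le3/2$, we obtain

$$\sum_{r=s}^t\langle\varphi_r(X)\rangle\le C\Big(e_{s-1}+e_{t+1}+\sum_{r=s}^{t+1}\mu_r\Big).$$

We also have $q_r(X,\xi)\le2\varphi_r(X)+2\nu_r$ and $|X_0-\xi_0|^2\le C(\varphi_0(X)+\nu_0)$. Hence M2 gives, for some constant $K_1$,

$$\sum_{r=s}^te_r\le K_1\Big(e_{s-1}+e_{t+1}+\sum_{r=s}^{t+1}\mu_r\Big).$$

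This extends to all integers $s\le t$ by intersecting $[s,t]$ with $[0,k]$.

Fix $t$, and let $E_m$ and $M_m$ be the sums of $e_r$ and $\mu_r$ over $|r-t|\le m$. Then $E_m\le K_1(E_{m+1}-E_m+M_{m+1})$. Equivalently, $E_m\le\theta(E_{m+1}+M_{m+1})$ with $\theta=K_1/(K_1+1)$. The sequence $(E_m)$ is bounded, so iteration yields

$$e_t\le\sum_{m\ge1}\theta^mM_m\le(1-\theta)^{-1}\sum_r\theta^{|t-r|}\mu_r .$$

For $z$, apply the same argument to intervals inside $(a,b)$, with $e_r=|z_r-\xi_r|^2\mathbf 1_{a<r<b}$ and $\mu_r=\nu_r\mathbf 1_{a<r\le b}$. ∎

Put $R=\sum_{t=a}^k\rho_t$, $d_t=\langle|X_t-z_t|^2\rangle$ and $\bar d_t=d_{t-1}+d_t+d_{t+1}$. By Lemma 2,

$$d_t+\langle\ell_t(X_t)\rangle+\ell_t(z_t)\le C(\rho_t+\theta^{k-t}\Delta),\qquad a\le t\le b, \tag{4}$$

with $\ell_0=0$.

For $a<s\le t<b$, let $X^{[s,t]}$ be $X$ with its values on $[s,t]$ replaced by those of $z$. This is a policy with endpoint $x^*$. The optimality of $X$, the bound $|\sigma-1|\le\varepsilon$ and (4) give

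$$0\le\mathcal C(X^{[s,t]})-\mathcal C(X)\le\langle J(X^{[s,t]})-J(X)\rangle+\mathcal E,\qquad \mathcal E=C\varepsilon(R+\Delta). \tag{5}$$

The next lemma shows that $X$ approaches $z$ on an interval of small noise.

**Lemma 3.** *Under M4, there are $\eta_0,\vartheta\in(0,1)$, depending only on the filter model, with the following property. Let $N\ge2$ and $[s-N,s+N]\subseteq[a,b]$, and suppose that $\tilde\rho_r\le\eta_0$ on this interval. Then*

$$\bar d_s\le C\vartheta^N(d_{s-N}+d_{s+N})+C\mathcal E,\qquad U^{s,z_s}(x^*)-U(x^*)\le C\bar d_s+\mathcal E .$$

*Proof.* For $s-N<r\le s+N$, Lemma 2 shows that the residuals $z_r-F_r(z_{r-1})$ and $y_r-H_r(z_r)$ have norm at most $C\sqrt{\eta_0}$. Expand the squares in $\varphi_r$ around $z$ and apply M4 to the cross terms. For every path $x$, this gives

$$\big|\varphi_r(x)-\varphi_r(z)-\Lambda_r(x-z)-q_r(x,z)\big|\le C\sqrt{\eta_0}\,\big(|x_{r-1}-z_{r-1}|^2+|x_r-z_r|^2\big),$$

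where $\Lambda_r$ is the differential of $\varphi_r$ at $z$.

Let $0\le m<N$ and $Y=X^{[s-m,s+m]}$. Apply this expansion to $X$ and to $Y$, and sum over $s-m\le r\le s+m+1$. The linear terms have the same sum for both paths, since $X$ and $Y$ differ only in coordinates in which $J$ is stationary at $z$. The terms $q_r(Y,z)$ vanish except at the two ends, where M1 bounds them. The sum of the $q_r(X,z)$ is bounded below by M2. With $E_m=\sum_{|r-s|\le m}d_r$, we get

$$\langle J(Y)-J(X)\rangle\le C(d_{s-m-1}+d_{s+m+1})-(\kappa^{-1}-C\sqrt{\eta_0})E_m .$$

Choose $\eta_0$ so that $\kappa^{-1}-C\sqrt{\eta_0}\ge1/(2\kappa)$. For $m=0$, inequality (5) now gives the second claim.

For general $m$, (5) gives $E_m\le K_2(d_{s-m-1}+d_{s+m+1}+\mathcal E)$ for some constant $K_2$. Hence $E_m\le\vartheta(E_{m+1}+\mathcal E)$, with $\vartheta=K_2/(K_2+1)$. Iterating the latter inequality for $1\le m\le N-2$, and using the former for $m=N-1$, proves the first claim. ∎

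Between such intervals, the two paths could separate again. The observation noise makes a large separation unlikely.

**Lemma 4.** *Under M3 and M5, for $a<t<b$ there is a random variable $\chi_t$, depending only on $\xi_a$ and the noise in $(a,b]$, such that*

$$|x_t-z_t|^2\le\chi_t\,(J(x)-J(z))$$

*for every admissible path $x$ whenever $\chi_t<\infty$. Moreover, conditionally on $\xi_0$ and all noise terms other than $v_t$, the event $\{\chi_t>u,\ \tilde\rho_t\le1\}$ has probability at most $C/u$.*

*Proof.* Fix the conditioning variables and regard $v=v_t$ as a parameter. We can write $J(x)=J_0(x)+|v-G(x)|^2$, where $G(x)=H_t(x_t)-H_t(\xi_t)$ and $J_0$ does not depend on $v$. The function

$$\Phi(v)=|v|^2-\min J=\max_{x\text{ admissible}}\{2v\cdot G(x)-|G(x)|^2-J_0(x)\}$$

is finite and convex, and $2G(z)$ is a subgradient at $v$. For each coordinate vector $e$, let

$$M_e(v)=\sup_{h>0}h^{-2}\{\Phi(v+he)+\Phi(v-he)-2\Phi(v)\}.$$

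Bound $\Phi(v\pm he)$ from below using $x$, and $\Phi(v\mp he)$ using $z$. This gives

$$2h\,|e\cdot(G(x)-G(z))|\le J(x)-J(z)+M_e(v)h^2\qquad\text{for all }h>0.$$

Optimising over $h$ gives $|e\cdot(G(x)-G(z))|^2\le M_e(v)(J(x)-J(z))$. By M5, the first claim holds with $\chi_t=c^{-2}\sum_eM_e(v_t)$.

The event in the second claim is empty unless $\tilde\rho_t-|v_t|^2\le1$, a condition that involves only the conditioning variables. In that case, Lemma 2, applied for each value of $v$, gives $|\nabla\Phi(v)|\le C(1+|v|)$ wherever the gradient exists. The event also requires $|v_t|\le1$.

For $|v|\le1$, the values $h\ge1$ contribute at most $C$ to $M_e(v)$. On the line through $v$ in direction $e$, let $\mu$ be the second derivative of $\Phi$, restricted to coordinates in $[-2,2]$. It is a non-negative measure of mass at most $C$. For $h<1$, the second difference is at most $h\,\mu((v\cdot e-h,v\cdot e+h))$.

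The one-dimensional Hardy–Littlewood inequality states that the set where $\sup_{h>0}h^{-1}\mu((r-h,r+h))>u$ has Lebesgue measure at most $C\mu(\mathbb R)/u$. By Fubini's theorem, the set $\{v:|v|\le1,\ M_e(v)>u\}$ therefore has Lebesgue measure at most $C/u$. The bounded conditional density and a union bound over $e$ complete the proof. ∎

*Proof of Theorem 1.*

**Common argument.** Let $\mathcal F_t$ be generated by $\xi_0$ and the noise up to time $t$. In each part we choose a length $B$ and define when a block $[a,b]$ of that length is *good*. This event is $\mathcal F_b$-measurable and has conditional probability at least some $\pi>0$ given $\mathcal F_a$.

Number the blocks $[k-iB,k-(i-1)B]$ by $i=1,\dots,\lfloor k/B\rfloor$. Let $[a,b]$ be the most recent good one, and put $a=0$ if there is none.

For every $r$,

$$\mathbb E[\nu_r;\ \text{blocks }1,\dots,i-1\text{ are not good}]\le C(1-\pi)^{(i-2)_+}.$$

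To see this, drop the condition on the block whose noise includes time $r$, if there is one, and condition successively. The same bound then holds with $\rho_t$ in place of $\nu_r$. If $k-iB\le t<k-(i-1)B$ and $a\le t$, then blocks $1,\dots,i-1$ are not good. Summing over $t$ gives

$$\mathbb ER\le CB/\pi. \tag{6}$$

On the selected block, we will find $s\in(a,b)$ and $\zeta\in\{\xi_s,z_s\}$ whose pinning gap is at most $\gamma(1+\Delta)$, with $s$, $\zeta$ and $\gamma$ independent of $U$ and $x^*$. The path $\zeta,\xi_{s+1},\dots,\xi_k$ and Lemma 2 show that $\inf A^{s,\zeta}\le CR$. Proposition 2 then gives

$$D_k\le4\gamma+C\varepsilon(1+R). \tag{7}$$

If there is no good block, (7) holds with $\gamma=0$ by Proposition 1, since $\inf V_k\le\sum_{t=0}^k\nu_t\le R$.

**Part (i).** Let $\eta\in(0,1]$ and $B=2N$. Call a block good if $\nu_t\le\eta$ on $(a,b]$. These events are independent, each with probability $\pi=\mathbb P(\nu_1\le\eta)^{2N}>0$.

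By independence, and since $\nu_r\le1$ inside a good block,

$$\mathbb E[\nu_r;\ \text{block }i\text{ is selected}]\le C\pi(1-\pi)^{(i-2)_+}\qquad\text{for all }r.$$

Summing first with the weights that define $\rho$, and then over $i$, gives

$$\mathbb E[\rho_a+\rho_b;\ \text{some block is good}]\le C. \tag{8}$$

At the centre $s$ of the selected block, $\rho_s\le C\eta+\theta^N(\rho_a+\rho_b)$. By M1 and Lemma 2, replacing $X_s$ by $\xi_s$ increases the cost by at most $C(\rho_s+\theta^N\Delta)$. We may therefore take $\gamma=C\eta+C\theta^N(1+\rho_a+\rho_b)$. From (6)–(8),

$$\sup_k\mathbb ED_k\le C(\eta+\theta^N+\varepsilon N/\pi),$$

where $C$ does not depend on $\eta$ or $N$. Let $\Psi(\varepsilon)$ be the infimum of the right-hand side over $\eta$ and $N$. It tends to $0$ with $\varepsilon$.

**Part (ii).** Fix $\eta=(1-\theta)\eta_0/2$ and $p=\mathbb P(\nu_1\le\eta)$. Use the same good blocks, with $N\ge2$, so that $\pi=p^{2N}$. On a good block, $\tilde\rho_r\le\eta_0$ throughout. Lemma 3 at its centre, together with (4), allows us to take

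$$\gamma=C\vartheta^N(1+\rho_a+\rho_b)+C\varepsilon(1+R).$$

Hence $\sup_k\mathbb ED_k\le C(\vartheta^N+\varepsilon Np^{-2N})$. Choosing

$$N=\max\Big\{2,\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/\vartheta)+2\log(1/p)}\Big\rceil\Big\}$$

proves (ii), with $K=2/\log(1/\vartheta)$.

**Part (iii).** We replace one long interval of small noise by many short ones. Keep $\eta$ and $p$ as in (ii). Split $(a,b]$ into $M$ windows of length $4N+1$. For the centre $s$ of a window, let $Q_s$ be the event that

$$\nu_r\le\eta\ \text{ for }|r-s|\le2N,\qquad\text{and}\qquad\sum_{r\in(a,b],\ |r-s|>2N}\theta^{|r-s|-N}\nu_r\le\eta .$$

On $Q_s$, we have $\tilde\rho_r\le2\eta/(1-\theta)=\eta_0$ for $|r-s|\le N$, so Lemma 3 applies at $s$. The sum above has expectation at most $C\theta^N$. Markov's inequality and independence therefore give $\mathbb P(Q_s)\ge p^{4N+1}/2$ for all large $N$.

Let $t=s\pm N$. Removing the condition $\nu_t\le\eta$ from $Q_s$ leaves an event of probability $\mathbb P(Q_s)/p$ that does not involve $v_t$. By Lemma 4,

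$$\mathbb P(Q_s,\ \chi_t>u\mid\mathcal F_a)\le C\,\mathbb P(Q_s)/(pu).$$

Fix $u$, independently of $N$, so that the right-hand side is at most $\mathbb P(Q_s)/4$. Call $s$ *contracting* if $Q_s$ holds and $\chi_{s-N},\chi_{s+N}\le u$. Each centre is contracting with conditional probability at least $p_0=p^{4N+1}/4$.

Let $m=\lceil\log_2(1/\varepsilon)\rceil$ and $M=\lceil2(2m+1)/p_0\rceil$. Call the block good if it has at least $2m+1$ contracting centres. The number of such centres is at most $M$ and has conditional mean at least $Mp_0$. It is therefore at least $Mp_0/2\ge2m+1$ with conditional probability at least $\pi=p_0/2$.

On a good block, choose contracting centres $s_{-m}<\dots<s_m$ and put $\Theta_i=\bar d_{s_{-i}}+\bar d_{s_i}$. For $1\le i\le m$, let $Y=X^{[s_{-i},s_i]}$. Let $Y'$ be the admissible path that equals $X$ on $[s_{-i},s_i]$ and $z$ elsewhere.

In $J(Y)+J(Y')-J(X)-J(z)$, all terms cancel except the transitions at $r=s_{-i}$ and $r=s_i+1$. Each of these contributes

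$$2(X_r-z_r)\cdot\big(F_r(X_{r-1})-F_r(z_{r-1})\big).$$

Together with M1 and (5), this gives $\langle J(Y')-J(z)\rangle\le C\Theta_i+\mathcal E$. Applying Lemma 4 to each realisation of $Y'$ yields

$$d_r\le u\,(C\Theta_i+\mathcal E)\qquad\text{for all }r\in[s_{-i},s_i]\text{ with }\chi_r\le u .$$

This covers the times $s_{i-1}\pm N$ and $s_{1-i}\pm N$. Lemma 3 at $s_{i-1}$ and $s_{1-i}$ therefore gives

$$\Theta_{i-1}\le Cu\vartheta^N(\Theta_i+\mathcal E)+C\mathcal E,$$

with $C$ independent of $N$ and $u$.

Now fix $N$ large enough that, in addition, $Cu\vartheta^N\le1/2$. Then $\Theta_0\le2^{-m}\Theta_m+C\mathcal E$. By (4), $\Theta_m\le C(R+\Delta)$, and $2^{-m}\le\varepsilon$. Thus $\Theta_0\le C\varepsilon(R+\Delta)$.

The second bound in Lemma 3, at $s_0$, allows us to take $\gamma=C\varepsilon(1+R)$. Here $\pi$ is a constant and $B=M(4N+1)\le C\log(1/\varepsilon)$. Inequalities (6) and (7) prove (iii).

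**Converse.** Take $d=n$, $F_t=0$ and Gaussian noise, and let $H_t^i(x)$ be the $i$-th coordinate of $x$. Assumptions M1–M5 hold. Up to an additive constant,

$$U_k^j(x)=\sum_i\big\{x_i^2+\sigma_k(j,i)(y_k^i-x_i)^2\big\}.$$

The $i$-th marginals of $[U_k^j]$ and $f_k$ are Gaussian p.f.s with quadratic coefficients $1+\sigma_k(j,i)$ and $2$. The ratio $r$ of the larger coefficient to the smaller is at least $1+|\sigma_k(j,i)-1|/2$. At one of the two points where the wider marginal equals $e^{-1}$, the narrower is at most $e^{-r}$. Marginalisation by suprema does not increase $\|\cdot\|$, so

$$D_k\ge e^{-1}(1-e^{-\varepsilon'/2}),\qquad\varepsilon'=\max_{i,j}|\sigma_k(j,i)-1| .$$

If $\varepsilon'\le1/3$, then $\varepsilon_L\le(1+\varepsilon')/(1-\varepsilon')-1\le3\varepsilon'$. Hence $\varepsilon'\ge\min\{1,\varepsilon_L\}/3$ in all cases, and $D_k\ge\min\{1,\varepsilon_L\}/20$.

Since $\varepsilon_L\to0$ exactly when $\Gamma$ is primitive, this bound and part (i) prove the equivalence. ∎

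### A.3. Results in Section 5

*Proof of Theorem 2.* Let $c_*=-\log(\tau_{10}\tau_{01}\inf f_{\mathrm b})$, and fix an integer $N\ge\max\{1,Kc_*\}$. Suppose that the times $s,\dots,s+N-1$ are silent, with $s\ge1$ and $s+N\le k$. For a path $x$ of Bernoulli states, put

$$J(x)=\sum_{t=s}^{s+N}c_t(x_{t-1},x_t)+\sum_{t=s}^{s+N-1}\ell_t(x_t).$$

Every path can be changed on the silent times so that $x_s=\emptyset$, without increasing $J$. There are two cases.

- If $x_t=\emptyset$ at one of these times, replace $x_s,\dots,x_t$ by $\emptyset$. Remaining in $\emptyset$ is free. If $x_{s-1}\ne\emptyset$, the original path also paid for a disappearance.
- Otherwise $J(x)\ge N/K\ge c_*$, whereas using $\emptyset$ at all the silent times costs at most $c_*$.

It follows that $J(x)\ge c_s(x_{s-1},\emptyset)+A(x_{s+N})$, where $A$ is the infimum of the remaining terms of $J$ over paths with $x_s=\emptyset$ and the given endpoint.

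Take any policy $X$ of finite cost. On the silent times, replace it by a path from $\emptyset$ that attains $A(X_{s+N})$ to arbitrary precision. The new values depend only on $X_{s+N}$, so the result is a policy. For each of the two policies, replacing $\sigma$ by $1$ in the likelihood terms at the silent times changes the cost by at most $\varepsilon NK$. Therefore

$$U^{s,\emptyset}\le U+2\varepsilon NK\qquad\text{for all }U\in\{V_k,U_k^1,\dots,U_k^n\}.$$

The constant path $\emptyset$ gives $\inf A^{s,\emptyset}\le K(k-s)$. Proposition 2 then gives $D_k\le C\varepsilon(1+k-s)$.

Take the latest such $s$. If there is none, put $s=0$; the same bound then follows from Proposition 1, because $\inf V_k\le V_0(\emptyset)+Kk$. By B3,

$$\mathbb P(k-s>iN)\le(1-p^N)^i\qquad\text{for all }i\ge0 .$$

Hence $\mathbb E(k-s)\le Np^{-N}$ for all $k$, which proves the theorem. ∎
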